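# Total Effects with Unknown Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total effects of constrained features can be estimated at the Monte Carlo rate when the feature distribution is known. With observational data, not even the constraint need be known. We determine what this costs when the constraint is convex. Given $n$ input-output pairs from an unknown smooth model, with an unknown smooth density on an unknown convex body in $\mathbb R^d$, the minimax rate for the total effect of one feature is exactly $n^{-1/2}+n^{-3/(d+1)}$. Root-$n$ estimation is therefore possible if and only if there are at most five features. The lower bound holds even for a known linear model and uniformly distributed features, so neither smoothness nor further model runs can remove it. The optimal estimator rests on an identity that writes the total effect as an exactly quadratic functional of the constraint, with no density quotient. For a group of two or more features, with $p$ features left outside the group, the rate is $n^{-1/2}+n^{-2/(p+1)}$ up to a factor $n^{o(1)}$. It is attained by Jansen's estimator along a derangement adapted to the convex hull of the data.

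**Keywords** Feature Importance; Constrained Features; Minimax Rates; Convex Hulls; U-Statistics

## 1 Introduction

The total effect of a feature is the output variance that remains, on average, once all other features are fixed [Homma and Saltelli, 1996]. In machine learning, it is the population value of the importance obtained by removing the feature and retraining [Williamson et al., 2023]. Under independence, one estimates it by recombining the coordinates of sample points [Jansen, 1999]. Under constraints, recombination produces points at which the model must extrapolate or has no meaning [Kucherenko et al., 2017, Hooker et al., 2021, Borgonovo et al., 2026].

Borgonovo et al. [2024] resolve this difficulty for a known feature distribution. They weight each recombined point by a density quotient that vanishes outside the constraint, and they prove central limit theorems for U-statistic and derangement estimators. They leave open the data-driven case, where they anticipate two obstacles: the quotient has to be learned, and nearest neighbours suffer from the curse of dimensionality. We ask whether these obstacles belong to particular estimators or to the problem itself.

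Two lines of earlier work bear on the question. The first estimates explained variance from given data, by nearest neighbours [Devroye et al., 2018, Chatterjee et al., 2026] or by influence functions [Robins et al., 2008, Williamson et al., 2023, Dette and Han, 2026]. Rates in this line typically rest on smoothness of the regression of the output on the retained features, or on a rate for learning that regression. A constraint can make this regression arbitrarily steep even when the model is linear.

The second line concerns functionals of an unknown support. The volume of a convex body can be estimated at the rate $n^{-(d+3)/(2d+2)}$, which is faster than $n^{-1/2}$ in every dimension [Gayraud, 1997, Baldin and Reiß, 2016]. Reiß and Wahl [2019] obtain unbiased estimators for nonlinear integral functionals of one boundary function. These results suggest that an unknown convex constraint is harmless. A total effect, however, couples the two ends of each chord of the constraint. To our knowledge, its minimax rate has not been determined.

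We determine this rate for a single feature, and its exponent for every group of features. First, we show that a derangement adapted to the convex hull of the data makes reweighting unnecessary, at the price of a bias that we bound. Second, we prove that the total effect of a single feature is a quadratic functional of the indicator of the constraint. This leads to a faster estimator. Third, we prove lower bounds. They show that the curse of dimensionality is intrinsic from six features onwards. They also show that remove-and-retrain is suboptimal from five features onwards, whichever learner is used.

The proofs use several classical ideas. Splitting the sample to correct the convex hull follows Gayraud [1997], and correcting a plug-in estimator by a second-order U-statistic follows Birgé and Massart [1995] and Robins et al. [2008]. The geometric tools come from Macbeath [1952] and Bárány and Larman [1988]. For the use of Macbeath regions as metric balls, see Abdelkader and Mount [2018]. Priors with matching moments come from Lepski et al. [1999].

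## 2 Total Effects under an Unknown Convex Constraint

Section 2.1 fixes the setting, Section 2.2 states the main result, and Section 2.3 introduces the geometry shared by our two estimators.

### 2.1 The Setting

Let $u$ be a nonempty proper subset of $[d]=\{1,\dots,d\}$, and put $k=|u|$ and $p=d-k$. We write $x=(t,z)$ with $t=x_u$ and $z=x_{-u}$. The feature vector $X=(T,Z)$ has density $\varphi\mathbb 1_K$, where $K\subseteq[0,1]^d$ is a convex body, and $Y=g(X)$. The total effect of $X_u$ is

$$\tau_u=\mathbb E[\mathbb V[Y|Z]]=\mathbb E[(Y-m(Z))^2],\qquad m(z)=\mathbb E[Y|Z=z].\tag{1}$$

We observe $n$ independent copies $(X^i,Y^i)$ of $(X,Y)$. None of $K$, $\varphi$, $g$ is known.

We denote Lebesgue measure by $|\cdot|$. The *fibre* of $K$ over $z$ is $K_z=\{t:(t,z)\in K\}$, and $L(z)=|K_z|$. The *shadow* of $K$ is $S=\{z:K_z\neq\emptyset\}$.

Fix $A\ge3$. We consider three nested classes of triples $(K,\varphi,g)$ with $\int_K\varphi=1$.

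- In $\mathcal P$, the functions $\varphi$ and $g$ are $A$-Lipschitz on $[0,1]^d$, with $|g|\le A$ and $1/A\le\varphi\le A$.
- In $\mathcal P^3\subset\mathcal P$, they also have continuous partial derivatives up to order three, bounded by $A$.
- In $\mathcal P^{\rm lin}\subset\mathcal P^3$, we have $|K|\ge1/3$, $\varphi=1/|K|$ and $g(x)=t_1$. Only the constraint is unknown.

No class assumes regularity of the boundary of $K$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$ and $A$ unless stated otherwise, and $c,C$ denote such constants. We take $n$ sufficiently large throughout.

### 2.2 The Minimax Rates

Let $\mathcal R_n(u)=\inf_{\hat\tau}\sup_{\mathcal P^3}\mathbb E|\hat\tau-\tau_u|$, where the infimum runs over all estimators.

**Theorem 1.** *(i) If $|u|=1$, then*
$$\mathcal R_n(u)\asymp n^{-1/2}+n^{-3/(d+1)}.$$
*(ii) If $|u|\ge2$, then for every $\gamma>0$ there is $c_\gamma>0$ such that*
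$$c_\gamma\big(n^{-1/2}+n^{-2/(p+1)-\gamma}\big)\le\mathcal R_n(u)\lesssim n^{-1/2}+n^{-2/(p+1)}.$$

*Proof.* The upper bounds follow from Theorem 5, Theorem 8 and Lemma 9. The lower bounds follow from Theorem 11. In the cases omitted from its parts (b) and (c), the term $n^{-1/2}$ dominates. □

**Corollary 2.** *The total effect of one feature is estimable at rate $n^{-1/2}$ uniformly over $\mathcal P^3$ if and only if $d\le5$. For a group of at least two features, this holds if and only if $p\le3$.*

Table 1 places the rates side by side.

Table 1: Worst-case error for one feature and $d\ge3$, apart from the term $n^{-1/2}$.

| Design | Reference | Order of the error |
|---|---|---|
| Remove-and-retrain, any learner | Proposition 12 | at least $n^{-2/d}$ |
| Hull derangement | Theorem 5 | at most $n^{-2/d}$ |
| Hull-and-mix | Theorem 8, Lemma 9 | at most $n^{-3/(d+1)}$ |
| Any estimator | Theorem 11 | at least $n^{-3/(d+1)}$ |

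### 2.3 What the Convex Hull Misses

Consider uniform features on $\{(t,z)\in[0,1]^2:z\le\frac12+\beta t\}$, with $g=t$ and a small $\beta>0$. The function $m$ rises from $1/2$ to $1$ across a layer of thickness $\beta$. Euclidean distance is thus a poor measure of closeness near the boundary of the shadow. The following classical notion replaces it.

**Definition 3.** For a compact convex set $B$ and $x\in B$, the centred *Macbeath region* is
$$M_B(x)=\{\xi:x+\xi\in B\text{ and }x-\xi\in B\}.$$
Its volume is $w_B(x)$, and we set $w_B=0$ outside $B$.

Let $\hat K$ be the convex hull of $n$ observations and $\hat S$ its shadow. We abbreviate $\hat M=M_{\hat S}$ and $\hat w=w_{\hat S}$, and put
$$G_z=K_z\setminus\hat K_z,\qquad\delta(z)=|G_z|,\qquad\alpha=\min\Big\{\frac23,\frac2{p+1}\Big\},\qquad\varepsilon_n=n^{-\alpha}.$$

**Lemma 4.** *Uniformly over $\mathcal P$:*

*(a) $\mathbb E\int_{S\setminus\hat S}L(z)\,dz\lesssim\varepsilon_n$;*

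*(b) $\mathbb E\big[|K\setminus\hat K|^2\big]\lesssim n^{-4/(d+1)}$;*

*(c) if $k=1$, then $\mathbb E\int\delta(z)^2dz\lesssim\varepsilon_n$.*

*Proof.* Given in Appendix A.1. □

## 3 A Derangement Estimator without Reweighting

Let $\|\xi\|_z=\inf\{s>0:\xi\in s\hat M(z)\}$, and measure the discrepancy between two points of $\hat S$ by
$$\varrho(z,z')=\min\{1,\|z'-z\|_z,\|z-z'\|_{z'}\}.$$
Take $n$ even, discarding one observation if necessary. Repeatedly pair the two unpaired observations for which $\varrho(Z^i,Z^j)$ is smallest, breaking ties by index. Let $\pi$ be the derangement that exchanges the members of each pair. The *hull derangement* estimator is

$$\hat\tau^{\rm HD}_u=\frac1{2n}\sum_{i=1}^n\big(Y^i-Y^{\pi(i)}\big)^2.\tag{2}$$

It needs no density quotient, tuning parameter or new model run.

**Theorem 5.** *For every $u$, $\ \sup_{\mathcal P}\mathbb E|\hat\tau^{\rm HD}_u-\tau_u|\lesssim n^{-1/2}+n^{-2/(p+1)}$.*

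*Proof.* Given in Appendix A.2. □

## 4 Total Effects without the Density Quotient

In this section and the next, $k=1$, so each nonempty fibre is an interval. The usual expression for a conditional variance divides by the mass of the whole fibre, which depends on $K$. For intervals, this division can be avoided. For $t<t'$, define

$$\mu(t,t',z)=\frac{\int_t^{t'}(g\varphi)(s,z)\,ds}{\int_t^{t'}\varphi(s,z)\,ds},\qquad
\Phi(t,t',z)=\frac{\big(g(t',z)-\mu(t,t',z)\big)\big(\mu(t,t',z)-g(t,z)\big)}{\int_t^{t'}\varphi(s,z)\,ds},\tag{3}$$

and extend $\Phi$ symmetrically in $(t,t')$. On $\mathcal P$ we have $|\Phi|\le A^3|t-t'|$. For measurable $I,I'\subseteq[0,1]$, let
$$Q_z(I,I')=\int_I\int_{I'}\Phi(t,t',z)\,\varphi(t,z)\varphi(t',z)\,dt'dt.$$

**Proposition 6.** *For every interval $I=[a,b]\subseteq[0,1]$ with $a<b$,*
$$\int_a^b\big(g(t,z)-\mu(a,b,z)\big)^2\varphi(t,z)\,dt=Q_z(I,I).$$
*Consequently, $\tau_u=\int Q_z(K_z,K_z)\,dz$.*

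*Proof.* Given in Appendix A.3. □

Given $\varphi$ and $g$, the kernel $\Phi$ does not involve $K$. The total effect is thus exactly quadratic in $\mathbb 1_K$.

**Example 7.** For $g=t$ and $\varphi=1$, we find $\Phi=|t-t'|/4$. Both sides of the identity equal $(b-a)^3/12$.

Since $K_z$ is the disjoint union of $\hat K_z$ and $G_z$, Proposition 6 gives an expansion around the convex hull with no remainder:

$$\tau_u=\int Q_z(\hat K_z,\hat K_z)\,dz+2\int Q_z(G_z,\hat K_z)\,dz+\int Q_z(G_z,G_z)\,dz.\tag{4}$$

Exactness matters because, near the boundary of the shadow, the hull misses entire fibres. A Taylor expansion has no small parameter there.

## 5 Hull-and-Mix Estimation

We estimate the three terms of (4) in turn. For convenience, suppose that there are three independent blocks of $n$ observations each. This changes only constants.

The first block provides $\hat K$ and $\hat S$. It also provides pilot estimates $\hat\varphi$ and $\hat g$ on $[0,1]^d$, with $1/A\le\hat\varphi\le A$ and $|\hat g|\le A$. Let $\hat\Phi$ be the kernel (3) computed from the pilots and truncated to $[-A^3,A^3]$. Let
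$$\hat m(z)=\int_{\hat K_z}\hat g\hat\varphi\,dt\Big/\int_{\hat K_z}\hat\varphi\,dt.$$

The last term of (4) calls for pairs of observations on nearly the same fibre. Let $o$ be the centroid of $\hat S$ and suppose that $\hat w(o)>1/n$. For $z\in\mathbb R^p$, let $z^*$ be the point of the segment $[o,z]$ closest to $z$ at which $\hat w\ge1/n$. Put

$$\mathcal N(z)=\frac{\hat M(z^*)}{(n\hat w(z^*))^{1/p}},\qquad\eta=(n\varepsilon_n)^{-1/(d+1)},\qquad\kappa(z,z')=\frac n{\eta^p}\,\mathbb 1\{z'\in z+\eta\mathcal N(z)\}.\tag{5}$$

Then $|\mathcal N(z)|=1/n$ and $\int\kappa(z,z')\,dz'=1$. For $x=(t,z)$ and $x'=(t',z')$, set
$$H(x,x')=\mathbb 1\{(t,z)\notin\hat K\}\,\mathbb 1\{(t',z)\notin\hat K\}\,\hat\Phi(t,t',z)\,\kappa(z,z').$$
Write $(X^i,Y^i)$ for the second block and $\tilde X^j$ for the features of the third. The *hull-and-mix* estimator $\hat\tau^{\rm HM}_u$ is the truncation to $[0,A^2]$ of

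$$\frac1n\sum_{i:X^i\in\hat K}\big(Y^i-\hat m(Z^i)\big)^2+\frac2n\sum_{i:X^i\notin\hat K}\int_{\hat K_{Z^i}}\hat\Phi(T^i,t',Z^i)\,\hat\varphi(t',Z^i)\,dt'+\frac1{n^2}\sum_{i,j}H(X^i,\tilde X^j).\tag{6}$$

If $\hat w(o)\le1/n$, we drop the last sum. The first sum is remove-and-retrain restricted to the hull. The last one uses recombined points $(t',z)$, as does the mix-and-reweight estimator of Borgonovo et al. [2024]. The model itself is never run at these points.

**Theorem 8.** *Let $|u|=1$ and $\zeta=\sup_K(|\hat g-g|+|\hat\varphi-\varphi|)$. Uniformly over $\mathcal P$,*
$$\mathbb E|\hat\tau_u^{\rm HM}-\tau_u|\lesssim n^{-1/2}+n^{-3/(d+1)}+\mathbb E[\zeta^2].$$

**Lemma 9.** *There are pilot estimates such that, uniformly over $\mathcal P^3$,*
$$\mathbb E[\zeta^2]\lesssim(\log n/n)^{6/(d+6)}\lesssim n^{-1/2}+n^{-3/(d+1)}.$$

*Proof.* Both results are proved in Appendix A.4. □

**Remark 10.** The estimator does better on simple constraints. The last two terms of (4) are $O(|K\setminus\hat K|)$, and so are the conditional absolute means of the last two terms of (6). The error is therefore also $O(n^{-1/2}+\mathbb E[\zeta^2]+\mathbb E|K\setminus\hat K|)$. For a fixed polytope, $\mathbb E|K\setminus\hat K|$ has order $n^{-1}\log^{d-1}n$ [Bárány and Larman, 1988], which is negligible in every dimension.

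## 6 Lower Bounds and the Link with Remove-and-Retrain

**Theorem 11.** *(a) For every $u$, $\mathcal R_n(u)\gtrsim n^{-1/2}$.*

*(b) If $|u|=1$ and $d\ge3$, then $\inf_{\hat\tau}\sup_{\mathcal P^{\rm lin}}\mathbb E|\hat\tau-\tau_u|\gtrsim n^{-3/(d+1)}$.*

*(c) If $|u|\ge2$ and $p\ge2$, then $\inf_{\hat\tau}\sup_{\mathcal P^{\rm lin}}\mathbb E|\hat\tau-\tau_u|\ge c_\gamma n^{-2/(p+1)-\gamma}$ for every $\gamma>0$.*

*Proof.* The results of this section are proved in Appendix A.5. □

In (b) and (c) the model is known, so the bounds also apply to designs with unlimited model runs.

The hard case in (b) is a curved constraint on the other features that involves the feature of interest only slightly. Its boundary is a wall almost parallel to the $t$-axis, and the total effect depends on the $L^1$ norm of the tilt of that wall. We hide a small tilt behind a much larger uncertainty about the position of the wall.

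Part (c) explains why groups behave differently. An interval has two ends, whereas a planar fibre can lose any number of disjoint caps. The total effect then depends on interactions of every order among these caps.

Remove-and-retrain estimates $\tau_u$ by the held-out squared error of a learner $\hat m$ trained without $X_u$, minus that of the full model. Even when the full model is exact, its bias is $\mathbb E[(\hat m(Z)-m(Z))^2]$, with $Z$ a new observation.

**Proposition 12.** *Let $|u|=1$ and $d\ge3$. Every learner $\hat m$ trained on $n$ observations satisfies*
$$\sup_{\mathcal P^{\rm lin}}\mathbb E[(\hat m(Z)-m(Z))^2]\gtrsim n^{-2/d}.$$

For $d\ge5$, this bias is of larger order than the minimax rate.

## 7 Final Remarks

An unknown convex constraint has a dimension-dependent cost, however simple the model and the density are. For one feature we have found this cost up to constants. For groups we have found its exponent, and a factor $n^{o(1)}$ remains undetermined.

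The results are theoretical. We have not tested the estimators numerically, their constants depend on $d$, and convex hulls are expensive in high dimension. Three derivatives are used only in Lemma 9, and we do not claim that so many are needed. The hard constraints have nearly flat directions, so uniformly curved bodies may admit faster rates. Non-convex constraints are not covered.

## A Proofs

### A.1 Convex geometry

We use four facts. Let $B\subseteq[0,1]^q$ be a convex body, with $q\le d$.

**(F1)** If $x'\in x+sM_B(x)$ and $0\le s<1$, then
$$(1-s)M_B(x)\subseteq M_B(x')\subseteq(1+s)M_B(x).$$
Indeed, with $x'=x+s\xi$, we have $x'\pm(1-s)v=s(x+\xi)+(1-s)(x\pm v)$ and $x\pm v/(1+s)=[(x'\pm v)+s(x-\xi)]/(1+s)$.

**(F2)** For a convex body of volume one in $\mathbb R^q$, the set where $w\le\sigma$ has volume at most $C\sigma^{2/(q+1)}$ [Bárány and Larman, 1988; see also Bárány, 2008]. By scaling, the same bound holds for $B$, since $|B|\le1$. Integrating over level sets gives, for fixed $0<\beta\le2/(q+1)$ and $r>\beta$,
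$$\int_B\min\{1,(\sigma/w_B)^r\}\,dx\lesssim\sigma^\beta\qquad(\sigma>0).$$

**(F3)** Suppose that $n$ independent points have a common density that is at least $c_0$ on $x+D$, where $D=-D$. Then their hull misses $x$ with probability at most $Ce^{-nc_0|D|/4}$.

To see this, regard each point as drawn uniformly from $x+D$ with probability $c_0|D|$. By Wendel [1962], the hull of $j\ge1$ such points misses $x$ with probability $2^{1-j}\sum_{i<q}\binom{j-1}i\le C(3/4)^j$. Now average over the binomial law of $j$.

We record a consequence. Since $K\subseteq[0,1]^d$ and $|K|\ge1/A$, the body $K$ contains a cube of side $3c$. Applying (F3) at the vertices of its middle cube shows that

$$\hat K\text{ contains an axis-parallel cube of side }c\text{ with probability at least }1-Ce^{-c'n}.\tag{7}$$

**(F4)** Let $z'=z+s\xi$, with $\xi\in M_S(z)$ and $0\le s\le1/2$, and choose $t_\pm\in K_{z\pm\xi}$. By convexity, $K_{z'}\supseteq(1-s)K_z+st_+$ and $K_z\supseteq(K_{z'}+st_-)/(1+s)$. Hence
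$$(1-s)^kL(z)\le L(z')\le(1+s)^kL(z).$$

*Proof of Lemma 4.* (a) By (F4), the density of $Z$ is at least $cL(z)$ on $z+M_S(z)/2$. By (F3), $L\le1$ and (F2),
$$\mathbb E\int_{S\setminus\hat S}L\lesssim\int_SLe^{-cnLw_S}\lesssim\int_S\min\{1,(nw_S)^{-1}\}\lesssim\varepsilon_n.$$

(b) By Minkowski's inequality, (F3) and (F2),
$$\mathbb E\big[|K\setminus\hat K|^2\big]^{1/2}\le\int_K\Pr(x\notin\hat K)^{1/2}dx\lesssim\int_K\min\{1,(nw_K)^{-1}\}\lesssim n^{-2/(d+1)}.$$

(c) Let $\ell(t,z)$ be the distance from $t$ to the nearer end of $K_z$. Since $|\{t\in K_z:\ell\le y\}|\le2y$,
$$\int_{G_z}\ell\,dt\ge\int_0^{\delta(z)/2}(\delta(z)-2y)\,dy=\frac{\delta(z)^2}4.$$
Let $K^t=\{z:(t,z)\in K\}$. The convex set $M_K(t,z)$ contains $[-\ell,\ell]\times\{0\}$ and $\{0\}\times M_{K^t}(z)$. Thus $w_K(t,z)\ge2\ell\,w_{K^t}(z)/d$. Using (F3), and then (F2) in each slice,
$$\mathbb E\int\delta^2\lesssim\int_0^1\!\int_{K^t}\ell e^{-cn\ell w_{K^t}}\,dz\,dt\lesssim\int_0^1\!\int_{K^t}\min\{1,(nw_{K^t})^{-1}\}\,dz\,dt\lesssim\varepsilon_n.\qquad\square$$

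### A.2 Proof of the result stated in Section 3

*Proof of Theorem 5.* Given $Z^1,\dots,Z^n$, the pairing is fixed and the outputs are independent and bounded. The conditional variance of (2) is thus $O(1/n)$. Its conditional mean is
$$\frac1n\sum_i\mathbb V[Y|Z=Z^i]+\frac1{2n}\sum_i\big(m(Z^i)-m(Z^{\pi(i)})\big)^2.$$
The first average has mean $\tau_u$ and variance $O(1/n)$. It remains to bound the second.

In the situation of (F4), the set $(1-s)K_z+st_+$ fills $K_{z'}$ up to a volume $O(sL(z))$. Corresponding points are at distance $O(s)$. So the integrals of $\varphi$ and of $g\varphi$ over the two fibres differ by $O(sL(z))$, and $|m(z')-m(z)|\lesssim s$. As $\hat M\subseteq M_S$ and $m$ is bounded, we obtain $|m(z)-m(z')|\lesssim\varrho(z,z')$.

For $0<s<1$, let $U(s)$ count the indices $i$ with $\varrho(Z^i,Z^{\pi(i)})>s$. By the greedy construction, any two of these points have discrepancy greater than $s$. Their sets $Z^i+(s/4)\hat M(Z^i)$ are disjoint. Indeed, if the sets around $z$ and $z'$ met, (F1) would give $\hat M(z')\subseteq\frac53\hat M(z)$, and hence $\|z'-z\|_z\le2s/3$.

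On each of these sets, $\hat w$ is within a factor $2^p$ of its value at the centre. Taking $\sigma=s^{-p}/n$ and using (F2),
$$U(s)\le\#\{i:\hat w(Z^i)\le\sigma\}+Cs^{-p}\int_{\{\hat w>2^{-p}\sigma\}}\frac{dz}{\hat w}\le\#\{i:\hat w(Z^i)\le\sigma\}+Cn\sigma^\alpha.$$
Deleting $Z^i$ from the hull can only decrease $\hat w$. Also, $Z^i$ has a bounded density and is independent of the remaining hull. By Lemma 4(a) and (F2), $\Pr(\hat w(Z^i)\le\sigma)\lesssim\varepsilon_n+\sigma^\alpha\lesssim\sigma^\alpha$.

Therefore $\mathbb E[U(s)]\lesssim n\varepsilon_ns^{-p\alpha}$. Since $p\alpha<2$,
$$\frac1n\,\mathbb E\sum_i\varrho(Z^i,Z^{\pi(i)})^2=\frac1n\int_0^12s\,\mathbb E[U(s)]\,ds\lesssim\varepsilon_n\le n^{-1/2}+n^{-2/(p+1)}.\qquad\square$$

### A.3 Proof of the result stated in Section 4

*Proof of Proposition 6.* We suppress $z$ and call the left-hand side $V(a,b)$. Differentiation gives
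$$\partial_bV(a,b)=\varphi(b)\big(g(b)-\mu(a,b)\big)^2,\qquad\partial_a\mu(a,b)=\frac{\varphi(a)\big(\mu(a,b)-g(a)\big)}{\int_a^b\varphi}.$$
Hence $\partial_a(g(b)-\mu(a,b))^2=-2\Phi(a,b)\varphi(a)$. The square tends to zero as $a\uparrow b$, so
$$\big(g(b)-\mu(a,b)\big)^2=2\int_a^b\Phi(t,b)\varphi(t)\,dt.$$
Integrating $\partial_bV$ yields
$$V(a,b)=2\iint_{a<t<t'<b}\Phi(t,t')\varphi(t)\varphi(t')\,dt\,dt'=Q(I,I).$$
For the last claim, take $I=K_z$ and integrate over $z$. □

### A.4 Proofs of the results stated in Section 5

Place the origin of $\mathbb R^p$ at the centroid $o$. A classical property of the centroid gives $-\hat S\subseteq p\hat S$, so $\hat w(o)\ge p^{-p}|\hat S|$. By (7), the event $\hat w(o)>1/n$ fails with exponentially small probability. The estimator is bounded, so we may work on this event. We may also assume $\eta\le1/2$.

The function $\hat w$ is continuous, and $\hat w^{1/p}$ is concave on $\hat S$ by the Brunn–Minkowski inequality. Thus $S_-=\{\hat w\ge1/n\}$ is convex. We have $z^*=z$ on $S_-$, and $\hat w(z^*)=1/n$ elsewhere. Define
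$$D(z)=\int\kappa(z,z')\,|K_z\triangle K_{z'}|\,dz'.$$

**Lemma 13.** *(a) $\sup_{z'}\int\kappa(z,z')\,dz\lesssim1$.*

*(b) $\int\delta D\,dz\lesssim\eta\big(\int\delta^2dz+\int_{S\setminus\hat S}L\,dz+\varepsilon_n\big)$.*

*Proof.* (a) Call two symmetric convex bodies *comparable* if each lies in a constant multiple of the other. By John's theorem, $B$ and $B'$ are comparable whenever $B\subseteq CB'$ and $|B'|\lesssim|B|$.

If $y'\in\hat S$ and $y\in[0,y']$, then $y$ is a convex combination of $y'$ and $-y'/p\in\hat S$, with weight at least $1/(p+1)$ on $y'$. Hence

$$\hat M(y')\subseteq(p+1)\hat M(y).\tag{8}$$

Let $z'\in z+\eta\mathcal N(z)$. Write $z^*=\lambda z$, taking $\lambda=1$ if $z\in S_-$, and put $y=\lambda z'$. Then $y\in z^*+\hat M(z^*)/2$, so $\hat M(y)$ and $\hat M(z^*)$ are comparable by (F1). Both $y$ and $z'^*$ lie on $[0,z']$. If they differ, there are two cases.

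- If $y$ is closer to the origin, then $\lambda<1$, so $\hat w(y)\lesssim1/n\le\hat w(z'^*)$.
- If $z'^*$ is closer to the origin, then $z'^*\ne z'$, so $\hat w(z'^*)=1/n\lesssim\hat w(y)$.

In either case, (8) shows that $\hat M(y)$ and $\hat M(z'^*)$ are comparable. Hence $\mathcal N(z)$ and $\mathcal N(z')$ are comparable. So $\kappa(z,z')>0$ forces $z\in z'+C\eta\mathcal N(z')$, a set of volume $C^p\eta^p/n$.

(b) For $z\in S$, write $K_z=[a(z),b(z)]$. The functions $b$ and $1-a$ are concave on $S$, with values in $[0,1]$. For $z,z'\in S$,
$$|K_z\triangle K_{z'}|\le|a(z)-a(z')|+|b(z)-b(z')|.$$

First let $z\in S_-$, $\xi\in\hat M(z)$ and $s=\eta(n\hat w(z))^{-1/p}$. Concavity gives $b(z\pm s\xi)\ge b(z)-s$, and then
$$b(z+s\xi)\le2b(z)-b(z-s\xi)\le b(z)+s.$$
The same holds for $1-a$, so $D(z)\le2\eta(n\hat w(z))^{-1/p}$. As $2/p>\alpha$, (F2) gives
$$\int_{S_-}\delta D\le\eta\int\delta^2+\eta\int_{S_-}(n\hat w)^{-2/p}\lesssim\eta\Big(\int\delta^2+\varepsilon_n\Big).$$

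Next consider a ray from the origin that leaves $S_-$ at $z_0$ and leaves $S$ at $z_1$. Put $z_s=(1-s)z_0+sz_1$. Along this segment, $\mathcal N(z_s)=\hat M(z_0)$. For $s\le1-\eta$, $s'=s/(1-\eta)$ and $\xi\in\hat M(z_0)$,
$$z_s\pm\eta\xi=(1-\eta)z_{s'}+\eta(z_0\pm\xi)\in S.$$
Hence $b(z_s\pm\eta\xi)\ge b(z_{s'})-\eta$. Reflecting as before,
$$|b(z_s+\eta\xi)-b(z_s)|\le b(z_s)-b(z_{s'})+\eta.$$
Adding the same bound for $1-a$ gives $D(z_s)\le L(z_s)-L(z_{s'})+2\eta$. For $s>1-\eta$ we use $D\le1$. Consequently,
$$\int_0^1D(z_s)\,ds\le3\eta+\int_0^{1-\eta}L(z_s)\,ds-(1-\eta)\int_0^1L(z_s)\,ds\le4\eta.$$
Since $L$ is concave and nonnegative, $\max_sL(z_s)\le8\int_{1/2}^1L(z_s)\,ds$. Also $\delta\le L$, and $|z_s|\ge|z_1|/2$ for $s\ge1/2$. Therefore
$$\int_0^1(\delta D)(z_s)\,|z_s|^{p-1}ds\lesssim\eta\int_0^1L(z_s)\,|z_s|^{p-1}ds.$$
Integration in polar coordinates gives $\int_{S\setminus S_-}\delta D\lesssim\eta\int_{S\setminus S_-}L$. Finally, $|\hat S\setminus S_-|\lesssim\varepsilon_n$ by (F2), and $\delta=0$ outside $S$. □

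*Proof of Theorem 8.* Truncation can only reduce the error, so we study (6). Condition on the first block, and put $v=|K\setminus\hat K|$.

*The pilots.* If $t,t'\in K_z$, the segment between $(t,z)$ and $(t',z)$ lies in $K$. The pilot version of $\mu$ thus has error $O(\zeta)$. In (3), both factors in the numerator of $\Phi$ are $O(|t-t'|)$ and have error $O(\zeta)$. The denominator has order $|t-t'|$ and relative error $O(\zeta)$. So $|\hat\Phi-\Phi|\lesssim\zeta$ when $|t-t'|\ge\zeta$. Both kernels are bounded, whence

$$\int_{K_z}|\hat\Phi-\Phi|(t,t',z)\,dt'\lesssim\zeta\qquad(t\in K_z).\tag{9}$$

*Conditional bias.* The function $\hat m(z)$ is within $O(\zeta)$ of the $\varphi$-weighted mean of $g$ on $\hat K_z$. By Proposition 6, the first term of (6) has mean $\int Q_z(\hat K_z,\hat K_z)\,dz+O(\zeta^2)$. By (9), the second has mean $2\int Q_z(G_z,\hat K_z)\,dz+O(\zeta v)$. The third has mean
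$$\int\!\!\int_{G_z}\varphi(t,z)\int\kappa(z,z')\int_{K_{z'}\setminus\hat K_z}\hat\Phi(t,t',z)\,\varphi(t',z')\,dt'\,dz'\,dt\,dz.$$
On the support of $\kappa$ we have $|z-z'|\lesssim\eta$. Replacing $z'$ by $z$ in the innermost integral thus changes it by $O(|K_z\triangle K_{z'}|+\eta\delta(z))$. After this replacement, (9) shows that the expression equals $\int Q_z(G_z,G_z)\,dz+O(\zeta v)$. By (4), the conditional bias is
$$O\Big(\zeta^2+v^2+\int\delta D+\eta\int\delta^2\Big).$$

*Conditional variance.* The first two terms of (6) are averages of bounded independent variables. The third is a two-sample U-statistic, whose variance is at most
$$\frac1n\mathbb E\big[\mathbb E[H|X]^2\big]+\frac1n\mathbb E\big[\mathbb E[H|\tilde X]^2\big]+\frac1{n^2}\mathbb E[H^2].$$
The first conditional expectation is bounded because $\int\kappa\,dz'=1$. The second is bounded by Lemma 13(a). Moreover, $|K_{z'}\setminus\hat K_z|\le\delta(z)+|K_z\triangle K_{z'}|$, so
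$$\mathbb E[H^2]\lesssim n\eta^{-p}\,\mathbb E|H|\lesssim n\eta^{-p}\int\delta(\delta+D).$$

*Conclusion.* We now average over the first block. By Lemmas 4 and 13, $\mathbb E\int\delta^2\lesssim\varepsilon_n$ and $\mathbb E\int\delta D\lesssim\eta\varepsilon_n$. Hence
$$\mathbb E|\hat\tau_u^{\rm HM}-\tau_u|\lesssim n^{-1/2}+\mathbb E[\zeta^2]+n^{-4/(d+1)}+\eta\varepsilon_n+\Big(\frac{\varepsilon_n}{n\eta^p}\Big)^{1/2}.$$
Since $p+2=d+1$, the choice of $\eta$ in (5) makes the last two terms equal. Their value is $n^{-3/(d+1)}$ for $d\ge3$, and $n^{-7/9}$ for $d=2$. □

*Proof of Lemma 9.* Let $\mathcal C$ be a largest axis-parallel cube in the hull of one half of the first block. By (7), we may assume that its side is at least $c$. Let $\chi$ be a fixed smooth nonnegative bump function rescaled to $\mathcal C$. Let $(P_j)$ be an orthonormal basis, in $L^2(\chi)$, of the polynomials of degree at most two. The kernel
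$$W(x,y)=\chi(y)\sum_jP_j(x)P_j(y)$$
is bounded and Lipschitz for $x\in[0,1]^d$. It satisfies $\int W(x,y)P(y)\,dy=P(x)$ for all such polynomials $P$.

Put $h=(\log n/n)^{1/(d+6)}$. Let $\tilde\psi_0(x)$ be the average of $h^{-d}W(x,x+(X^i-x)/h)$ over the other half of the block. Define $\tilde\psi_1$ likewise, with an additional factor $Y^i$. Write $\psi_0=\varphi$ and $\psi_1=g\varphi$.

If $x\in K$ and $y\in\mathcal C$, then $x+h(y-x)\in K$. Given $\mathcal C$, Taylor's formula therefore yields
$$\mathbb E[\tilde\psi_j(x)]=\int W(x,y)\,\psi_j(x+h(y-x))\,dy=\psi_j(x)+O(h^3)\qquad(x\in K).$$
The summands have size and variance $O(h^{-d})$, and Lipschitz constant $O(h^{-d-1})$ in $x$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$. With probability at least $1-1/n$, all deviations from the mean are $O(\sqrt{\log n/(nh^d)})=O(h^3)$.

Take $\hat\varphi$ to be $\tilde\psi_0$ truncated to $[1/A,A]$, and $\hat g$ to be $\tilde\psi_1/\hat\varphi$ truncated to $[-A,A]$. Then $\mathbb E[\zeta^2]\lesssim h^6$. Finally, $6/(d+6)>1/2$ for $d\le5$, and $6/(d+6)>3/(d+1)$ for $d\ge5$. □

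### A.5 Proofs of the results stated in Section 6

*Proof of Theorem 11(a).* Take $K=[0,1]^d$, $g=t_1$ and $\varphi=1+s\{(t_1-\frac12)^2-\frac1{12}\}$, with $s\in\{0,n^{-1/2}\}$. Then $\tau_u=\frac1{12}+\frac s{180}$, and the $\chi^2$-divergence per observation is $1/(180n)$. Le Cam's two-point bound gives the claim. □

For (b) and (c), we observe a Poisson process of intensity $6n$ on $K$. Since $|K|\ge1/3$, it has at least $n$ points except with exponentially small probability. Choosing $n$ of them at random reproduces the original experiment.

It then suffices to find two priors on $\mathcal P^{\rm lin}$ with the following properties.

1. The two mixture laws of the process are within $1/2$ in total variation.
2. Under prior $j\in\{0,1\}$, we have $\tau_u=\tau^{(j)}_n+o_P(\Delta_n)$, where the $\tau_n^{(j)}$ are deterministic and $\Delta_n=|\tau^{(0)}_n-\tau^{(1)}_n|$.

Indeed, choosing the value $\tau_n^{(j)}$ nearer to $\hat\tau$ defines a test. By property 1, its two error probabilities sum to at least $1/2$. By property 2, the risk of $\hat\tau$ is then at least $c\Delta_n$.

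In both constructions we write $z=(y,r)$, with $y\in[0,1]^{p-1}$, and put $\omega(y)=\frac34-|y|^2/(8d)$. We divide $[0,1]^{p-1}$ into $N=J^{p-1}$ cubic cells with centres $y_1,\dots,y_N$.

*Proof of Theorem 11(b).*

**Step 1: the constraints.** Take
$$J=\lceil n^{1/d}\rceil,\qquad\varepsilon=J^{-2},\qquad\eta=(c_0/N)^{1/(d+1)},$$
where $c_0$ is a small constant. Since $N=J^{d-2}$, we have $\varepsilon\eta\asymp n^{-3/(d+1)}$.

Let $\psi\ge0$ be a nonzero smooth function with compact support in $(-\frac12,\frac12)^{p-1}$ and small $C^2$ norm. Each cell $i$ carries parameters $\theta=(\theta_0,\theta')\in\mathbb R^p$ and $\beta\in\mathbb R$, with $|\theta|\le1$ and $|\beta|\le\eta$. On that cell, with $\bar t=t-\frac12$ and $\bar y=J(y-y_i)$, define

$$h(t,y)=\omega(y)-\varepsilon\eta^2\bar t^{\,2}+\varepsilon\psi(\bar y)\big(\theta_0+\langle\theta',\bar y\rangle+\beta\bar t\big).\tag{10}$$

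The function $h$ is smooth across cells. If $\psi$ is small enough,
$$\partial_t^2h=-2\varepsilon\eta^2,\qquad\nabla_y^2h\preceq-\frac I{8d},\qquad|\partial_t\nabla_yh|^2\le\varepsilon\eta^2|\nabla\psi|^2\le\frac{\varepsilon\eta^2}{4d}.$$
So $h$ is concave. Also $\frac12\le h\le1$ for large $n$. Thus $K=\{(t,y,r)\in[0,1]^d:r\le h(t,y)\}$ defines a member of $\mathcal P^{\rm lin}$.

**Step 2: the total effect.** For $g=t$, we have $12\tau_u=|K|^{-1}\int L^3dz$. Deleting the term $\varepsilon\eta^2\bar t^{\,2}$ from (10) changes $\int L$ and $\int L^3$ by $O(\varepsilon\eta^2)$.

After this deletion, $h=R+B\bar t$ for each fixed $y$. As $r$ increases, $L$ equals one up to $R-|B|/2$, and then decreases linearly to zero over a length $|B|$. Hence $\int L\,dr=R$ and $\int L^3dr=R-|B|/4$. Since $|K|=\int\omega+O(\varepsilon)$,

$$12\tau_u=1-\frac{\varepsilon\int\psi}{4\int\omega}\cdot\frac1N\sum_{i=1}^N|\beta_i|+o(\varepsilon\eta),\tag{11}$$

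uniformly in the parameters.

**Step 3: the priors.** The function $|\xi|$ is not a polynomial. By the Hahn–Banach theorem, there are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ with equal moments up to order $d+1$ and different means of $|\xi|$. Let $\rho$ be a smooth density supported in $\{|\theta|\le1/(2d)\}$.

Under prior $j$, the cells are independent. With probability $1/2$, a cell has the *top* parameters $\theta=(1,0)$ and $\beta=0$. Otherwise, $\theta\sim\rho$ and, independently, $\beta=\eta\xi$ with $\xi\sim\Pi_j$. By (11) and the law of large numbers, property 2 holds with $\Delta_n\asymp\varepsilon\eta$.

**Step 4: the divergence in one cell.** Every parameter value in the prior removes a region from the top configuration. Put $\lambda=6nJ^{-d}\le6$. The Poisson mass of this region is $\lambda V(\theta)$, where
$$V(\theta)=\int\psi(y)\big(1-\theta_0-\langle\theta',y\rangle\big)\,dy.$$
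It does not depend on $\beta$, because $\bar t$ has mean zero. The symmetric difference of two such regions has mass $\lambda E(\theta-\tilde\theta,\beta-\tilde\beta)$, where
$$E(v,b)=\int_{-1/2}^{1/2}F(v_0+bs,v')\,ds,\qquad F(v)=\int\psi(y)\,|v_0+\langle v',y\rangle|\,dy.$$

The likelihood ratio with respect to the top configuration is $e^{\lambda V(\theta)}$ times the indicator that the removed region contains no point. Under the top configuration, the product of two such ratios has mean
$$\exp\Big\{\frac\lambda2\big[V(\theta)+V(\tilde\theta)-E(\theta-\tilde\theta,\beta-\tilde\beta)\big]\Big\}.$$
Both mixture densities are at least $1/2$. With $\nu=\Pi_1-\Pi_0$, their $\chi^2$-divergence is therefore at most

$$\frac12\iint\Gamma\big(\eta(\xi-\tilde\xi)\big)\,\nu(d\xi)\,\nu(d\tilde\xi),\qquad\Gamma(b)=\int_{\mathbb R^p}W(v)\,e^{-\lambda E(v,b)/2}\,dv.\tag{12}$$

Here $W$ is the autocorrelation of $\rho e^{\lambda V/2}$. It is supported in the unit ball, and each of its derivatives is bounded uniformly in $n$.

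**Step 5: polynomial approximation.** We claim that, on $|b|\le2\eta$, the function $\Gamma$ is within $O(\eta^{d+1})$ of a polynomial of degree $d+1$. Write $e^{-\lambda x/2}=1-\lambda x/2+f(x)$. For $x\ge0$, we have $|f(x)|\lesssim x^2$ and $|f'(x)|\lesssim x$, and the higher derivatives of $f$ are bounded.

The constant term contributes a constant to $\Gamma$. The linear term contributes a multiple of
$$\int_{-1/2}^{1/2}\!\int W(v_0-bs,v')\,F(v)\,dv\,ds.$$
This has bounded derivatives in $b$, so Taylor's formula applies.

For the term involving $f$, we first show that

$$|\partial_{v_0}^jF(v)|\lesssim|v|^{1-j}\qquad(v\neq0,\ 0\le j\le d+2).\tag{13}$$

This is clear for $j\le1$. If $|v_0|>\sqrt d\,|v'|$, then $F$ is locally linear. Otherwise $|v'|\asymp|v|$, and
$$\partial_{v_0}^2F(v)=2|v'|^{-1}\psi_e(-v_0/|v'|),$$
where $\psi_e$ is the marginal of $\psi$ in the direction $e=v'/|v'|$. These marginals are smooth uniformly in $e$, which proves (13).

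On $|v|\le2\eta$, we have $|f(E)|\lesssim\eta^2$. This region contributes $O(\eta^{p+2})=O(\eta^{d+1})$.

On $2\eta<|v|\le1$, we have $|(v_0+bs,v')|\asymp|v|$. By (13), $|\partial_b^jE|\lesssim|v|^{1-j}$, and the chain rule gives $|\partial_b^jf(E)|\lesssim|v|^{2-j}$. Replacing $f(E)$ by its Taylor polynomial of degree $d+1$ in $b$ therefore costs at most
$$C\eta^{d+2}\int_{|v|>2\eta}|v|^{-d}\,dv\lesssim\eta^{d+1},$$
because $v$ ranges over $\mathbb R^{d-1}$. This proves the claim.

**Step 6: conclusion.** The measure $\nu$ annihilates polynomials of degree $d+1$. Hence (12) is at most $C\eta^{d+1}=Cc_0/N$, with $C$ independent of $c_0$. The cells are independent, so the overall $\chi^2$-divergence is at most $e^{Cc_0}-1$. Property 1 follows for small $c_0$. □

*Proof of Theorem 11(c).* Constants may now depend on $\gamma$. Fix an integer $M\ge3$ with $M\gamma>1+\gamma$, and take
$$J=\lceil n^{(1+\gamma)/(p+1)}\rceil,\qquad\varepsilon=\frac1{32dJ^2}.$$
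Let $P$ be the disc inscribed in $[0,1]^2$, and write $\bar t=(t_1-\frac12,t_2-\frac12)$. Put
$$B=\{(y,r):y\in[0,1]^{p-1},\ 0\le r\le\omega(y)\},\qquad K_0=P\times[0,1]^{k-2}\times B.$$

**Step 1: the constraints.** For each cell $i$, the function
$$s_i(z)=\frac{|y-y_i|^2/(8d)+\omega(y)-r}\varepsilon$$
is affine, and it is nonnegative on $B$. The sets $B\cap\{s_i<1\}$ lie over distinct cells. For $s\le1$, the set $B\cap\{s_i\le s\}$ has volume $C(s\varepsilon)^{(p+1)/2}$, with the same $C$ for all $i$.

Let $e_l$ be the planar unit vector at angle $2\pi l/M$, for $l\in[M]$, and put
$$\ell_l(t)=\frac{2\langle\bar t,e_l\rangle-\cos(\pi/M)}{1-\cos(\pi/M)}.$$
On $P$ we have $\ell_l\le1$, and the circular segments $\{\ell_l>0\}$ are disjoint. Thus the caps $K_0\cap\{\ell_l(t)>s_i(z)\}$ are all disjoint.

Given $\sigma_i\in\{0,1\}^M$ for each cell, obtain $K$ by removing the caps with $\sigma_{il}=1$. This set is convex, and $|K|=|K_0|+O(\varepsilon)\ge1/3$. Under prior 0, the $\sigma_i$ are independent and uniform over vectors with even sum. Under prior 1, they are independent and uniform over vectors with odd sum.

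**Step 2: total variation.** Each cap has Poisson mass $\lambda\lesssim nJ^{-(p+1)}\le n^{-\gamma}$. Let $P_l^0$ and $P_l^1$ be the laws of the process in cap $l$ when it is kept and when it is removed. Their $L^1$ distance is at most $2\lambda$. In one cell, the difference of the two mixtures on the caps is
$$2^{1-M}\bigotimes_{l=1}^M(P_l^0-P_l^1).$$
The overall total variation is therefore at most $N\lambda^M\lesssim n^{1+\gamma-M\gamma}$, which tends to zero.

**Step 3: separation.** The total effect for $K_0$ is $1/16$. For $K$,
$$|K|\Big(\tau_u-\frac1{16}\Big)=\int\bigg[\int_{K_z}\Big(\bar t_1^{\,2}-\frac1{16}\Big)dt-\frac{\big(\int_{K_z}\bar t_1\,dt\big)^2}{L(z)}\bigg]dz=\varepsilon^{(p+1)/2}\sum_{i=1}^N\Psi(\sigma_i),$$
where $\Psi$ does not depend on $n$. We show that $\Psi$ has different means under the two priors, that is, $\sum_\sigma(-1)^{|\sigma|}\Psi(\sigma)\ne0$.

The first term in brackets is affine in $\sigma$ and contributes nothing to this sum. Fix $z$ with $s_i(z)=s\in(0,1)$. Each segment $P\cap\{\ell_l>s\}$ has the same area $v$, and its centroid is $qe_l$ in the coordinates $\bar t$, for some $q>0$. Put $j_0=|P|/v>M$. The quotient in brackets equals
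$$\frac{vq^2\big(\sum_l\sigma_l\cos(2\pi l/M)\big)^2}{j_0-|\sigma|}.$$
The cosines sum to zero and their squares sum to $M/2$. Hence the average of the squared sum over $\{|\sigma|=j\}$ is $j(M-j)/(2(M-1))$.

The function $j(M-j)/(j_0-j)$ differs from $j_0(M-j_0)/(j_0-j)$ by an affine function of $j$. Therefore
$$\sum_{j=0}^M(-1)^j\binom Mj\frac{j(M-j)}{j_0-j}=\frac{(-1)^MM!\;j_0(M-j_0)}{j_0(j_0-1)\cdots(j_0-M)}.$$
This is nonzero, and its sign does not depend on $s$. Integrating over $z$ shows that the two means of $\Psi$ differ.

Since $N\varepsilon^{(p+1)/2}\asymp\varepsilon$ and $N\to\infty$, the law of large numbers gives property 2, with $\Delta_n\asymp\varepsilon\gtrsim n^{-2/(p+1)-\gamma}$. □

*Proof of Proposition 12.* We may truncate $\hat m$ to $[0,1]$ and work in the Poisson experiment. Use (10) with $J=\lceil n^{1/d}\rceil$, $\varepsilon=J^{-2}$, $\eta=1$, $\theta=0$, $\psi\le1/4$, and independent uniform signs $\beta_i$. The concavity check is unchanged.

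Suppose that $(\omega(y)-r)/\varepsilon\in(\frac1{32},\frac1{16})$. The fibre is then an interval inside $(0,1)$, centred at $\frac12+\beta_i\psi(\bar y)/2$. Its length is at least $1/3$ and does not depend on $\beta_i$. For any function $\hat m$, the squared losses over cell $i$ under the two signs thus sum to at least $c\varepsilon/N$.

Changing one sign alters $K$ on a set of Poisson mass $O(1)$. The two laws of the process can be coupled to agree whenever this set contains no point, so their total variation is at most $1-c'$. The Bayes risk in each cell is therefore at least $c''\varepsilon/N$. Summing over the $N$ cells gives a risk of at least $c''\varepsilon\asymp n^{-2/d}$. □
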